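# Sharp limits on the feasibility of equal-weight discretizations of two-stage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Summary.** Pennanen and Koivu showed that quadrature discretizations of stochastic programs epi-converge even when the feasible set depends on the probability measure. A solution of such a discretization may still be infeasible in scenarios that the quadrature has missed. This paper determines the best worst-case bound on the probability of that event, over all deterministic or random quadratures with $\nu$ distinct, equally weighted nodes. For two-stage linear programs with fixed recourse, $n\ge2$ first-stage variables, $m\ge3$ second-stage constraints and $1\le k\le m$ second-stage variables, the bound is, up to absolute constants,
$$\min\Big\{1,\ \frac n\nu\Big[k\log\frac{em}{k}+\log\Big(2+\frac\nu n\Big)\Big]\Big\}.$$
Monte Carlo attains it. The new part is the lower bound, in which the problem may depend on the quadrature and on $\nu$. It shows that, when the first-stage set is a cube, the sample size estimate of Chen and Luedtke is sharp, including the dependence on the second stage that they suggested might be unnecessary. For every consistent sequence of such quadratures, the order $\log\nu/\nu$ also occurs, for infinitely many $\nu$, in a single two-asset super-replication problem with a shortfall penalty.

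*Mathematics Subject Classification (2020):* 90C15, 65D32, 65C05

## 1 Introduction

Let $X=[0,1]^n$, let $P$ be a probability measure on a space $\Xi$ of scenarios, and let $f:X\times\Xi\to\mathbb R\cup\{+\infty\}$. We consider the stochastic program
$$(SP)\qquad \underset{x\in X}{\text{minimize}}\quad E^Pf(x):=\int_\Xi f(x,\xi)\,P(d\xi)$$
and its discretization by a measure $P^\nu=\frac1\nu\sum_{i=1}^\nu\delta_{\xi_i}$,
$$(SP^\nu)\qquad \underset{x\in X}{\text{minimize}}\quad E^{P^\nu}f(x)=\frac1\nu\sum_{i=1}^\nu f(x,\xi_i).$$
Infinite values of $f$ represent constraints, and $(SP^\nu)$ enforces only those of the scenarios $\xi_1,\dots,\xi_\nu$. A decision $x$ taken from $(SP^\nu)$ therefore turns out to be infeasible with the *violation probability*
$$V(x)=P\{\xi\mid f(x,\xi)=+\infty\}.$$

Pennanen and Koivu [14] construct $P^\nu$ from integration quadratures and give conditions for the epi-convergence of $E^{P^\nu}f$ to $E^Pf$. A main feature of their theorem is that it covers feasible sets that vary with the measure, as in super-replication and in programs without relatively complete recourse. The theorem gives no rate, but in their experiments quadratures outperform Monte Carlo (MC). Later work on rates, such as Heitsch, Leövey and Römisch [7], concerns optimal values of problems with finite integrands. We ask how far the result of [14] can be made quantitative in the case it was designed for: how small a violation probability can a quadrature guarantee?

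For MC with a deterministic linear objective and random convex constraints, the answer is known. Calafiore and Campi [4] bound the expectation of $V$ at the solution by $n/(\nu+1)$, however complicated the constraints are, and Campi and Garatti [5] give the sharp tail bound. These arguments do not apply when the objective is sampled too. For that case, Liu [11] obtained upper bounds under structural conditions on the domains, and Lam and Li [10] obtained them in terms of the Vapnik–Chervonenkis dimension.

The closest earlier work is that of Chen and Luedtke [6], on two-stage linear programs with $k$ variables and $m>k$ constraints in the second stage. When $X$ is a cube, their Corollary 5 says that a sample size of order
$$\frac1\epsilon\Big(nk\log\frac{em}{k}+n\log\frac1\epsilon+\log\frac1\beta\Big)\tag{1}$$
gives $V\le\epsilon$ at a basic optimal solution with probability $1-\beta$. On the basis of numerical tests, they suggest that the estimate is not tight and that the dependence on $k$ may not be needed.

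This paper shows that (1) is sharp and that no equal-weight quadrature improves on it in the worst case. Let $n\ge2$, $m\ge3$, $1\le k\le m$ and
$$\rho=\frac n\nu\Big[k\log\frac{em}{k}+\log\Big(2+\frac\nu n\Big)\Big].\tag{2}$$
Given a quadrature with $\nu$ distinct, equally weighted and possibly random nodes, we construct a linear program with fixed recourse for which, with probability at least $0.9$, *every* solution of $(SP^\nu)$ has $V\ge c_0\min\{1,\rho\}$. The constant $c_0>0$ is absolute, and MC attains the same order. For a consistent sequence of such quadratures we also construct one fixed problem, with $n=2$, $k=1$ and $m=3$, for which $V$ is at least of order $\log\nu/\nu$, with probability at least $0.9$, at infinitely many $\nu$. All these problems satisfy the conditions that [14] places on the integrand.

Lower bounds for $\epsilon$-nets, such as those of Komlós, Pach and Woeginger [9] and Pach and Tardos [13], translate into statements that *some* feasible point of $(SP^\nu)$ is bad. By [4], that does not imply that an optimal point is bad. The task is to make a convex sampled objective steer the solution towards constraints that are missing from the sample. We do this by making the solution record how often various rare scenarios were drawn. Storing a sample in the output of a convex optimization method is an idea that appears in the lower bounds of Schliserman, Sherman and Koren [15] for gradient methods in high dimension. Here the record must fit into two coordinates of an exact minimizer, and a small linear program must be able to read it.

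Section 2 describes the quadratures and the problem class, and gives the upper bound. Section 3 contains two constructions in the plane, one for each term of (2). They are combined into the lower bound in Section 4. Section 5 treats super-replication.

## 2 Quadratures and two-stage linear programs

### 2.1 Equal-weight quadratures

Let $Q$ be the uniform distribution on $(0,1)^d$.

**Definition 1** *An* equal-weight quadrature *is a measure $Q^\nu=\frac1\nu\sum_{i=1}^\nu\delta_{u_i}$ whose nodes $u_i\in(0,1)^d$ are almost surely distinct and otherwise have an arbitrary joint distribution. A sequence of such quadratures is* consistent *if it converges weakly to $Q$ almost surely.*

Examples are MC, the low discrepancy point sets and lattice rules of [14, Section 2.2], their shifted or scrambled versions, and Latin hypercube samples. As in [14], scenarios are generated by the method of inversion. If $P=QG^{-1}$ for a $Q$-a.s. continuous map $G$, we put $P^\nu=Q^\nu G^{-1}$. Consistency then implies $P^\nu\to P$ weakly, almost surely.

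A *step function* is a function that is constant on each cell of a finite partition into boxes. The next lemma reduces lower bounds for quadratures to lower bounds for independent samples. It is an instance of Bakhvalov's averaging argument; see [12].

**Lemma 2** *Let $Q^\nu$ be an equal-weight quadrature, $A\subset(0,1)^d$ a box, and $\nu_A$ the number of nodes in $A$. Let $P_0$ be a probability measure with finite support $\Xi_0$, and $\mathcal B$ a set of finite sequences in $\Xi_0$. Suppose that $\nu_A$ independent draws from $P_0$ form a sequence in $\mathcal B$ with probability greater than $\alpha>0$. Then there is a step function $G:A\to\Xi_0$ such that*

1. *$Q(G^{-1}\{\xi\})\ge\frac12Q(A)P_0\{\xi\}$ for every $\xi\in\Xi_0$,*
2. *$(G(u_i))_{u_i\in A}\in\mathcal B$ with probability at least $\alpha$.*

*Proof.* Divide $A$ into congruent boxes, and choose the values of $G$ on them independently from $P_0$, and independently of the nodes. As the mesh tends to zero, the probability that two nodes share a box tends to zero. When no two do, their values are independent draws from $P_0$. By the law of large numbers, the probability of condition 1 tends to one. For a fine mesh, condition 1 and the event $(G(u_i))_{u_i\in A}\in\mathcal B$ thus hold together with probability greater than $\alpha$. Fubini's theorem gives the required realization of $G$. □

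### 2.2 The problem class and an upper bound

**Definition 3** *The class $\mathcal L(n,k,m)$ consists of the problems $(SP)$ with $\xi=(h,T)\in\mathbb R^m\times\mathbb R^{m\times n}$ and*
$$f(x,\xi)=c\cdot x+\Phi(h-Tx),\qquad \Phi(z)=\inf\{q\cdot y\mid y\in\mathbb R^k,\ Wy\ge z\}.$$
*Here $c\in\mathbb R^n$, $W\in\mathbb R^{m\times k}$ and $q\in W^T\mathbb R^m_+$ are deterministic, $\Xi=\operatorname{supp}P$ is compact, and $E^Pf$ is finite somewhere in $X$.*

Smaller problems are included by padding with zeros. The condition on $q$ gives $\Phi>-\infty$ and $\Phi(0)=0$. Thus the *null scenario* $\xi=0$ has no recourse cost and imposes no constraint.

By [14, Corollary 10], weak convergence $P^\nu\to P$ implies epi-convergence of $E^{P^\nu}f$ to $E^Pf$ provided that $f$ is lower semicontinuous, $f$ is bounded below locally in $x$ and uniformly in $\xi$, and $f(x,\cdot)$ is bounded and $P$-a.s. continuous whenever $E^Pf(x)<\infty$. Every problem in $\mathcal L(n,k,m)$ has these properties. Indeed, $\Phi$ is a proper polyhedral convex function, so it is bounded below on bounded sets and continuous on its closed domain. If $E^Pf(x)<\infty$, then $h-Tx\in\operatorname{dom}\Phi$ for almost every $\xi$, and hence for every $\xi$ in the compact set $\Xi$.

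The following upper bound is essentially that of [6]. We include a short proof along the lines of [10], so that both sides of the estimate refer to the same class.

**Proposition 4** *Let $1\le k\le m$ and $\beta\in(0,1)$. For any problem in $\mathcal L(n,k,m)$ discretized by MC, with probability at least $1-\beta$ every feasible point of $(SP^\nu)$ satisfies*
$$V(x)\le12\rho+\frac3\nu\log\frac2\beta .$$

*Proof.* The extreme rays of $\{r\ge0\mid W^Tr=0\}$ have distinct supports of size at most $k+1$. Their number is therefore at most $m(em/k)^k\le(em/k)^{2k}$. By Farkas' lemma, each set $\operatorname{dom}f(\cdot,\xi)$ is cut out of $X$ by that many linear inequalities.

Let $\Pi$ be the largest number of subsets of $2\nu$ given scenarios that have the form $\{\xi\mid f(x,\xi)=+\infty\}$ with $x\in X$. Counting the cells of an arrangement of $H\le2\nu(em/k)^{2k}$ hyperplanes gives
$$\Pi\le\sum_{i\le n}\binom Hi\le\big(e(1+H/n)\big)^n\le e^{4\nu\rho}.$$
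The double sampling inequality [3] states that, for $\epsilon\nu\ge8$, the probability that some $x$ with $V(x)>\epsilon$ is feasible for the whole sample is at most $2\Pi\,2^{-\epsilon\nu/2}$. For $\epsilon=12\rho+\frac3\nu\log\frac2\beta$, this is at most $\beta$. □

## 3 Solutions that record the sample

In this section $x=(t,s)$ ranges over a rectangle $X_0\subset\mathbb R^2$. A *planar model* is a finite family of scenarios $j$, each with a finite convex cost $g_j(t)$ and a closed convex set $D_j\subset X_0$, such that $\bigcap_jD_j\ne\emptyset$. The model has *size* $(k,m)$ if there are $W$ and $q$ as in Definition 3, common to all scenarios, and data $(h_j,T_j)$ such that $\Phi(h_j-T_jx)$ equals $g_j(t)$ on $D_j$ and $+\infty$ on $X_0\setminus D_j$. We say that $x$ *fails* scenario $j$ if $x\notin D_j$.

If scenario $j$ is drawn $N_j$ times, the sampled problem is
$$\underset{(t,s)\in X_0}{\text{minimize}}\quad s+\sum_jN_jg_j(t)\qquad\text{subject to}\quad(t,s)\in D_j\ \text{ whenever }N_j>0.\tag{3}$$
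Draws that fall outside the model are ignored. Multiplying $q$ by $\nu$ puts (3) in the form $(SP^\nu)$. Throughout, $\lambda=2^{-17}$.

### 3.1 Large second stage: reading digits

In the first model, the counts $N_j$ are stored in the digits of $t$. The second stage extracts a digit by repeatedly folding the parabola $s=t^2$ onto itself. The folding is of the kind used by Ben-Tal and Nemirovski [2], Kaibel and Pashkovich [8] and Yarotsky [16]. To obtain the factor $\log(em/k)$ we perform many folds with only two new variables, as in the deformed products of Amenta and Ziegler [1].

Write $\langle r\rangle=\operatorname{dist}(r,2\mathbb Z)$. For $y=(y',y'')\in\mathbb R^2$ and $\theta\in[0,1]$, let
$$\pi(y,\theta)=(1-\theta)y'+\theta y''-\theta(1-\theta).$$

**Lemma 5** *Let $b\ge2$, $B\ge1$ and $L\ge0$ be integers, and let $\theta_i=(2i+1)/(2B)$ and $\eta_i\in\mathbb R$ for $0\le i<B$. Given $\tau\in[0,1]$ and $\sigma\in\mathbb R$, put $y_0=(\sigma,\sigma-2\tau+1)$. The linear system*
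$$\begin{aligned}
y'_{l+1}&\le b^2\pi(y_l,i/b),&&0\le l<L,\quad 0\le i\le b,\ i\text{ even},\\
y''_{l+1}&\le b^2\pi(y_l,i/b),&&0\le l<L,\quad 0\le i\le b,\ i\text{ odd},\\
\eta_i&\le\pi(y_L,\theta_i),&&0\le i<B,
\end{aligned}\tag{4}$$
*in the unknowns $y_1,\dots,y_L\in\mathbb R^2$ is solvable if and only if*
$$b^{2L}(\sigma-\tau^2)+\big(\langle b^L\tau\rangle-\theta_i\big)^2\ge\eta_i\qquad\text{for }0\le i<B.$$

*Proof.* Let $r_l=\langle b^l\tau\rangle$, $e_l=b^{2l}(\sigma-\tau^2)$ and $\bar y_l=(r_l^2+e_l,\ (1-r_l)^2+e_l)$. Then $\bar y_0=y_0$ and
$$\pi(\bar y_l,\theta)=(r_l-\theta)^2+e_l .$$
In particular, $b^2\pi(\bar y_l,i/b)=(br_l-i)^2+e_{l+1}$. The number $br_l$ lies in $[0,b]$ and is congruent to $\pm b^{l+1}\tau$ modulo 2. Its distances to the even and to the odd integers of $[0,b]$ are therefore $r_{l+1}$ and $1-r_{l+1}$. Hence, when $y_l=\bar y_l$, the first two lines of (4) say exactly that $y_{l+1}\le\bar y_{l+1}$ componentwise.

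Since $\pi(\cdot,\theta)$ is nondecreasing in both components, induction shows that $(\bar y_l)$ is the greatest solution of the first two lines. For the same reason, (4) is solvable if and only if $\bar y_L$ satisfies the third line. □

System (4) has $2L$ unknowns and $L(b+1)+B$ inequalities. The coefficients of the unknowns depend only on $b$, $B$ and $L$, and the remaining terms are affine in $(\tau,\sigma)$.

**Proposition 6** *Let $1\le k\le m$ and $m\ge2^{15}$. There is a planar model of size $(k,m)$ with at least $c_1k\log(em/k)$ scenarios, where $c_1>0$ is absolute, that has the following property. If $\nu$ independent draws are made, in which each scenario has probability at most $\lambda/\nu$, then with probability at least $0.992$ every solution of (3) fails every scenario that was not drawn.*

*Proof.* **Parameters.** Put
$$J=\min\{\lceil k/4\rceil,\lfloor m/16\rfloor\},\qquad b=\lfloor m/(8J)\rfloor\ge2 .$$
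Let $r\ge1$ be the largest integer with $r\le J$ and $b^r\le m/8$, and set
$$B=b^r,\qquad K=\lfloor J/r\rfloor,\qquad L=r(K-1),\qquad w=\lfloor\log_{64}B\rfloor .$$
If $r<J$, then $B^2\ge Bb>m/8$. If $r=J$, then $B\ge bJ\ge m/16$, and again $B^2\ge m/8$. Thus $B\ge64$, $w\ge1$ and $K\le B^2$.

The scenarios are the pairs $(a,j)$ with $0\le a<K$ and $1\le j\le w$. We have $k/32\le J\le k$ and $b\ge\max\{2,m/(16k)\}$, so $b^7\ge em/k$. The number of scenarios is therefore
$$Kw\ge\tfrac14J\log_{64}b\ge c_1k\log(em/k).$$

**An additive code.** The set $\mathcal N=\{N\in\mathbb Z_+^w\mid\sum_jN_j\le w\}$ has $\binom{2w}{w}\le4^w$ elements. Choose $\gamma_1,\dots,\gamma_w$ independently and uniformly from $\{2,4,\dots,2\cdot16^w\}$. Two given elements of $\mathcal N$ have the same scalar product with $\gamma$ with probability at most $16^{-w}$, and there are fewer than $16^w$ pairs. We can thus fix $\gamma$ so that $N\mapsto\gamma\cdot N$ is injective on $\mathcal N$. Its values are even and at most $2w16^w<B$. Let
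$$F_j=\{\gamma\cdot N\mid N\in\mathcal N,\ N_j=0\}.$$

**The scenarios.** Let $X_0=[0,B^K-1]\times[0,B^{2K}]$. For $\kappa\in\{0,\frac12\}$ and $0\le a<K$, substitute in (4) the affine functions
$$\tau=\frac{t+\kappa}{B^{a+K}}\in[0,1],\qquad\sigma=\frac{s+2\kappa t+\kappa^2}{B^{2(a+K)}} .$$
Since $b^L=B^{K-1}$, Lemma 5 shows that the resulting system is solvable if and only if
$$\frac{s-t^2}{B^{2a+2}}+\Big(\Big\langle\frac{t+\kappa}{B^{a+1}}\Big\rangle-\theta_i\Big)^2\ge\eta_i\qquad\text{for }0\le i<B.\tag{5}$$

Scenario $(a,j)$ has the cost $g_{a,j}(t)=-2\gamma_jB^at$, and $D_{a,j}$ is defined by two such systems with separate unknowns.

The first system is the same for all scenarios. It is (5) with $a$ replaced by $0$, with $\kappa=0$, and with all $\eta_i=1/(4B^2)$. It says that
$$s\ge\varphi(t):=t^2+\tfrac14-\operatorname{dist}(t,\mathbb Z+\tfrac12)^2 .$$
The function $\varphi$ is the piecewise linear interpolant of $t^2$ at the integers.

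The second system is (5) with the scenario's own $a$, with $\kappa=\frac12$, and with $\eta_i=1/(4B^2)$ for $i\in F_j$ and $\eta_i=0$ otherwise.

The point $(0,B^{2K})$ belongs to every $D_{a,j}$. The cost requires one more variable and one more inequality. Since $L\le J-1$, there are $4L+1\le k$ variables and
$$2L(b+1)+2B+1\le\tfrac38m+\tfrac14m+1\le m$$
inequalities. The matrix $W$ and the vector $q$ do not depend on the scenario.

Suppose that $z=\sum_{a<K}z_aB^a$ with even digits $z_a\in\{0,\dots,B-1\}$. The integer part of $(z+\frac12)/B^{a+1}$ is then even, so $\langle(z+\frac12)/B^{a+1}\rangle$ lies in the open interval $(z_a/B,(z_a+1)/B)$. Its distance to $\theta_i$ is less than $1/(2B)$ exactly when $i=z_a$. Consequently,
$$(z,z^2)\in D_{a,j}\iff z_a\notin F_j.\tag{6}$$

**The sampled problem.** Let $N_a=(N_{a,1},\dots,N_{a,w})$. The probability that $N_a\notin\mathcal N$ for some $a$ is at most
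$$K\binom\nu{w+1}\Big(\frac{w\lambda}\nu\Big)^{w+1}\le B^2(e\lambda)^{w+1}\le(2^{12}e\lambda)^{w+1}\le(e/32)^2<0.008 .$$
Assume that all $N_a\in\mathcal N$. The objective of (3) is then $s-2zt$, where $z$ has the even digits $z_a=\gamma\cdot N_a$. By (6) and injectivity, $(z,z^2)\in D_{a,j}$ if and only if $N_{a,j}>0$. Moreover, $(z,z^2)$ is the only minimizer of $s-2zt$ subject to $s\ge\varphi(t)$. If any scenario was drawn, this point is therefore the unique solution of (3), and it fails all the scenarios not drawn.

If none was drawn, the solutions are the points $(t,0)$. These fail every scenario: for $t>0$ because $\varphi(t)>0$, and for $t=0$ by (6). □

### 3.2 Small second stage: following a path in a tree

A second stage of bounded size cannot read many digits. In the next model each scenario cuts off a single interval of values of $t$, and the objective does the remaining work. It acts as a decision tree, in which the count of one rare scenario determines which count is inspected next.

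**Proposition 7** *Let $\ell\le\bar\nu$ be positive integers. There are a planar model of size $(1,3)$, consisting of at most $4^\ell$ "rare" and at most $4^\ell$ "frequent" scenarios, and a function $Y\ge0$ of the counts, with the following properties.*

1. *If $\sum_jN_j\le\bar\nu$, every frequent scenario is drawn and $Y\le\ell$, then (3) has a unique solution, which fails at least $\ell-Y$ rare scenarios.*
2. *If the counts come from at most $\bar\nu$ independent draws in which each rare scenario has probability $\lambda/\bar\nu$, then $EY\le2\lambda\ell$.*

*Proof.* **The tree.** A *word* is a sequence of at most $\ell$ nonnegative integers with sum at most $\ell$. Words of length $\ell$ are *leaves*. The other words, including the empty one, are *inner*. There are $R=\binom{2\ell}\ell<4^\ell$ leaves and $\binom{2\ell}{\ell-1}<4^\ell$ inner words.

Order the words lexicographically, each word preceding its extensions, and number the leaves $1,\dots,R$ in this order. The leaves that extend a word $v$ form a nonempty interval $I(v)$ of integers. We write $v0$ for $v$ followed by a zero.

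Let $\Lambda=\bar\nu+\ell+1$. Assign the scales $\alpha_v=\Lambda,\Lambda^2,\Lambda^3,\dots$ to the inner words, starting from the last one. Thus $\alpha_v\le\alpha_u/\Lambda$ whenever $v$ comes after $u$. If leaf $i$ is $(k_1,\dots,k_\ell)$, put
$$z_i=\sum_{l=0}^{\ell-1}\alpha_{(k_1,\dots,k_l)}\,k_{l+1},$$
and let $z_{R+1}=z_R+1$.

For $i<R$, let $u(i)$ be the longest common prefix of the leaves $i$ and $i+1$. In $z_{i+1}-z_i$, the terms of the shorter prefixes cancel and $u(i)$ contributes at least $\alpha_{u(i)}$. The longer prefixes of leaf $i$ subtract at most $\ell\alpha_{u(i)}/\Lambda$. Hence
$$z_{i+1}-z_i\ge(\bar\nu+1)\alpha_{u(i)}/\Lambda\ge\bar\nu\,\alpha_{u(i)}/\Lambda+1.\tag{7}$$

**The scenarios.** Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $z_i-\frac12$ on $[i-1,i]$, for $i=1,\dots,R+1$. By (7) it is convex, with a kink at each of $1,\dots,R$. Extend it to $\mathbb R$ as the maximum of its affine pieces $\varphi_1,\dots,\varphi_{R+1}$. The frequent scenarios are $i=1,\dots,R+1$, with zero cost and the constraint $s\ge\varphi_i(t)$.

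The rare scenarios are the inner words $v$, with the cost
$$g_v(t)=\alpha_v\big(\max I(v)+\tfrac12-t\big)_+$$
and the constraint $s\ge\psi_v(t)$. Here $\psi_v$ is the affine function that agrees with $\varphi$ at $\min I(v0)-\frac12$ and at $\max I(v0)+\frac12$. For a leaf $i$, it follows that
$$(i,\varphi(i))\text{ fails }v\iff i\in I(v0).\tag{8}$$

Take $X_0=[0,R+1]\times[-S,S]$, where $S$ exceeds all $|\varphi_i|$ and $|\psi_v|$ on $[0,R+1]$. The upper edge of $X_0$ is feasible for every scenario. Each scenario is a linear program with $q=1$ and $W=(1,1,0)^T$: two rows express the positive part, and the third is the constraint.

**The path.** Let $v_0$ be the empty word, and obtain $v_{l+1}$ by appending the count $N_{v_l}$ to $v_l$. Stop when $\ell$ counts have been read or their sum exceeds $\ell$. Let $Y$ be the sum of the counts read.

In the situation of claim 2, put $p=\lambda/\bar\nu$. Given the first $l<\ell$ counts, the next one belongs to a scenario not yet inspected. It is binomial with at most $\bar\nu$ trials and success probability $p/(1-lp)\le2p$, so its conditional mean is at most $2\lambda$. This proves claim 2.

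Under the assumptions of claim 1, the path ends at a leaf $i$, and the inner words $v$ with $i\in I(v)$ are $v_0,\dots,v_{\ell-1}$. By (8), the point $(i,\varphi(i))$ fails exactly those $v_l$ for which $N_{v_l}=0$. It is therefore feasible in (3), and it fails at least $\ell-Y$ rare scenarios.

It remains to prove optimality. Near $t=i$, the function $\sum_vN_vg_v$ is affine with slope $-(z_i+\Delta)$, where
$$\Delta=\sum_{v:\ \min I(v)>i}\alpha_vN_v .$$
If $i=R$, then $\Delta=0$. Otherwise every word in this sum comes after leaf $i$, and hence after $u(i)$, so that $\Delta\le\bar\nu\alpha_{u(i)}/\Lambda$. Using (7), we get in both cases
$$z_i-\tfrac12<z_i+\Delta<z_{i+1}-\tfrac12 .$$
The outer terms are the one-sided slopes of $\varphi$ at $i$. Thus $i$ is the unique minimizer over $\mathbb R$ of the convex function $\varphi+\sum_vN_vg_v$. The frequent scenarios enforce $s\ge\varphi(t)$, so $(i,\varphi(i))$ is the unique solution of (3). □

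The last argument shows that the solution is unchanged if the restriction to $X_0$ is dropped. This will be used in Section 5.

## 4 The optimal rate

We can now prove the main result. Recall that $\rho$ is defined by (2).

**Theorem 8** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge2$, $m\ge3$ and $1\le k\le m$, and let $Q^\nu$ be an equal-weight quadrature in any dimension. Then there are a step function $G$ and a problem in $\mathcal L(n,k,m)$ with $P=QG^{-1}$ such that, with probability at least $0.9$, every solution $x$ of $(SP^\nu)$ with $P^\nu=Q^\nu G^{-1}$ satisfies*
$$V(x)\ge c_0\min\{1,\rho\}.$$

*Proof.* Let $n'=\min\{\lfloor n/2\rfloor,\nu\}$ and $\mu=\nu/n'\ge1$. We place $n'$ copies of a planar model on disjoint pairs of coordinates and rescale their rectangles to unit squares. The first-stage cost is the sum of the $s$-coordinates, and $q$ is multiplied by $\nu$. Each scenario belongs to one copy and involves only its coordinates. Then $(SP^\nu)$ splits into $n'$ problems of the form (3).

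We first consider $\nu$ independent draws from a measure $P_0$. It gives mass at most $1/n'=\mu/\nu$ to the scenarios of each copy, and the remaining mass to the null scenario. Certain scenarios, called rare, have mass $\lambda/\nu$ each. Given an integer $M$, let $Z$ be the largest integer not exceeding $M$ such that every solution of (3), in a given copy, fails at least $Z$ rare scenarios. There are three ways to achieve
$$E(M-Z)\le M/100.\tag{9}$$

(a) Take $X_0=[0,1]^2$ and one rare scenario, with zero cost and the constraint $s\ge1$. It is drawn with probability at most $\lambda$, so (9) holds with $M=1$.

(b) If $m\ge2^{15}$, take the model of Proposition 6. Let $M$ be the smaller of $\lfloor\mu\rfloor$ and the number of its scenarios. Make $M$ of them rare and give mass zero to the others. Then $E(M-Z)\le(0.008+\lambda)M$.

(c) If $\mu\ge2^{10}$, take the model of Proposition 7 with $\bar\nu=\nu$ and $M=\ell=\lfloor\log_{16}\mu\rfloor$. Give each frequent scenario the mass $\sqrt\mu/(2\nu)$. Since $4^\ell\le\sqrt\mu$, the total mass is at most $\mu/\nu$. The probability of missing some frequent scenario is at most $\sqrt\mu\,e^{-\sqrt\mu/2}<1/200$. Hence $E(M-Z)\le EY+\ell/200\le M/100$.

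Use whichever available choice gives the largest $M$. The quantity $k\log(em/k)$ is bounded when (b) is unavailable, and $\log(2+\mu)$ is bounded when (c) is unavailable. Therefore
$$M\ge c_2\min\{\mu,\ k\log(em/k)+\log(2+\mu)\}$$
for an absolute $c_2>0$. Either $\mu=1$ or $\nu/n\le\mu\le3\nu/n$, and in both cases $M/\mu\ge\frac13c_2\min\{1,\rho\}$.

Sum (9) over the copies and apply Markov's inequality. With probability at least $0.98$, every solution of $(SP^\nu)$ fails at least $n'M/2$ rare scenarios. Let $\mathcal B$ be the set of samples for which this happens, and apply Lemma 2 with $A=(0,1)^d$ and $\alpha=0.9$. The resulting measure $P=QG^{-1}$ satisfies $P\ge P_0/2$. With probability at least $0.9$, every solution of the quadrature discretization thus has
$$V(x)\ge\frac{n'M}2\cdot\frac\lambda{2\nu}=\frac{\lambda M}{4\mu}\ge\frac{\lambda c_2}{12}\min\{1,\rho\}.\qquad\square$$

Together with Proposition 4, this shows that MC is worst-case optimal among equal-weight quadratures, up to an absolute factor. The result can also be read as a sample size.

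**Corollary 9** *Let $n\ge2$, $m\ge3$, $1\le k\le m$, $0<\beta\le\frac12$ and $0<\epsilon\le\min\{c_0^2,\frac14\}$. Consider the least MC sample size such that, for every problem in $\mathcal L(n,k,m)$, with probability at least $1-\beta$ some solution of $(SP^\nu)$ has $V\le\epsilon$. It lies between two absolute positive multiples of (1). The same holds with "every feasible point" in place of "some solution".*

*Proof.* The upper bound follows from Proposition 4, because $\log(2+r)/r\le\epsilon/36$ once $r$ exceeds a fixed multiple of $\epsilon^{-1}\log(1/\epsilon)$.

If $\nu$ is a sufficient sample size, Theorem 8 gives $\rho\le\epsilon/c_0$. Since $\rho\ge n/\nu$, we get $\nu/n\ge c_0/\epsilon\ge\epsilon^{-1/2}$, and therefore
$$\nu\ge\frac{c_0n}\epsilon\Big(k\log\frac{em}k+\frac12\log\frac1\epsilon\Big).$$
Finally, give the scenario in model (a) the mass $2\epsilon$. It is missed with probability $(1-2\epsilon)^\nu\ge e^{-4\epsilon\nu}$, and in that case every solution has $V=2\epsilon$. Hence $\nu\ge\log(1/\beta)/(4\epsilon)$. □

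The estimate in [6] also contains the logarithm of the number of first-stage constraints. That term cannot account for the lower bound, since our first-stage set is a cube. The assumption $n\ge2$ cannot be removed. For $n=1$ the feasible set of $(SP^\nu)$ is an interval determined by two scenarios, and under MC the supremum of $V$ over it has expectation at most $2/(\nu+1)$.

Theorem 8 is a worst-case statement. The coefficients of the examples range over many orders of magnitude, and the map $G$ is adapted to the distribution of the nodes, although not to their realization. For deterministic nodes such adaptation makes a lower bound easy. The substance of the theorem lies in the random case, and above all in MC, where the choice of $G$ matters only through $P$. We make no claim about quadratures with unequal weights.

## 5 Super-replication with a shortfall penalty

The problem in Theorem 8 changes with $\nu$, whereas the theorem of [14] concerns one problem as $\nu\to\infty$. The logarithm persists in that setting. Consider
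$$(PP')\qquad\begin{aligned}\underset{x\in[0,1]^2}{\text{minimize}}\quad&x_2+E^P(F'-S'x_1)_+\\ \text{subject to}\quad&x_2+Sx_1\ge F\quad P\text{-a.s.}\end{aligned}$$
Here $x_2$ is cash, $x_1$ is the position in a contract with zero initial price and payoff $S$, and $F$ is a claim that must be covered. The expectation charges for the shortfall of a second payoff $S'x_1$ against a target $F'$. Without this term, $(PP')$ is a two-asset case of the super-replication problem in [14, Section 4.3], and MC gives a solution with $EV\le2/(\nu+1)$ by [4].

**Theorem 10** *There is an absolute constant $c_3>0$ with the following property. Let $Q^\nu$, with $\nu$ ranging over an infinite set, be a consistent sequence of equal-weight quadratures. Then there is a bounded, $Q$-a.s. continuous map $G$ with values $(S,F,S',F')$ such that, for $P=QG^{-1}$ and $P^\nu=Q^\nu G^{-1}$,*

1. *$(PP')$ belongs to $\mathcal L(2,1,3)$, and its discretized objectives epi-converge to the true one almost surely,*
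2. *for infinitely many $\nu$, with probability at least $0.9$, the discretized problem has a unique solution $x^\nu$ and*
$$V(x^\nu)\ge c_3\frac{\log\nu}\nu .$$

*Proof.* We define $G$ in stages on disjoint slabs $A_j$. The slab $A_j$ consists of the points of $(0,1)^d$ whose first coordinate lies in $(\delta_j/2,\delta_j)$, and $\delta_1=1$. Outside the slabs we put $G=0$, which imposes no cost and no constraint. Let $\tau_j=1-2^{-j}$.

Given $\delta_j$, choose $\nu=\nu_j$, larger than its predecessors, so large that $\bar\nu=\lceil\delta_j\nu\rceil$ is at least $\max\{\sqrt\nu,2^{16}\}$ and the number of nodes in $A_j$ lies in $[\bar\nu/4,\bar\nu]$ with probability at least $0.99$. This is possible by consistency, since $Q(A_j)=\delta_j/2$.

Take the model of Proposition 7 with this $\bar\nu$ and $\ell=\lfloor\log_{16}\bar\nu\rfloor$. Insert it in $(PP')$ through the change of variables
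$$x_1=\tau_{j-1}+(\tau_j-\tau_{j-1})\frac t{R+1},\qquad x_2=\tau_j+\eta s,$$
and multiply its costs by $\nu\eta$. Choose $\eta>0$ so small that $|S'|,|F'|\le1$ for all its scenarios, and that all its constraint lines stay within $2^{-j-3}$ of the height $\tau_j$ for $0\le x_1\le1$. If only scenarios of this stage and the zero scenario occur, the discretized objective is $\tau_j$ plus $\eta$ times the objective of (3).

Let $P_0$ give mass $\lambda/\bar\nu$ to each rare scenario, $1/(2\sqrt{\bar\nu})$ to each frequent one, and the rest to $0$. Let $\mathcal B$ consist of the sequences of length at most $\bar\nu$ that contain all frequent scenarios and have $Y\le\ell/2$. By Proposition 7 and Markov's inequality, the probability in the hypothesis of Lemma 2 is at least
$$0.99-\sqrt{\bar\nu}\,e^{-\sqrt{\bar\nu}/8}-4\lambda>0.98 .$$
The lemma defines $G$ on $A_j$. The nodes in $A_j$ produce a sequence in $\mathcal B$ with probability at least $0.98$, and each rare scenario has $P$-mass at least $\delta_j\lambda/(4\bar\nu)\ge\lambda/(8\nu)$.

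To finish the stage, choose $0<\delta_{j+1}\le\delta_j/2$ so small that, with probability at least $0.99$, no node of $Q^{\nu_j}$ has first coordinate below $\delta_{j+1}$.

The resulting map $G$ is bounded, is locally constant outside a null set, and takes its values in $\operatorname{supp}P$. All constraint lines lie below $x_2=1$, so $(PP')$ is feasible. Claim 1 now follows from Section 2.2.

Fix $j$ and $\nu=\nu_j$. With probability at least $0.97$, the nodes in $A_j$ produce a sequence in $\mathcal B$ and no node lies in a later slab. The scenarios of stage $j$ alone then determine a unique solution $x^\nu$. It lies on a constraint line of that stage, so
$$x^\nu_1>\tau_{j-1},\qquad x^\nu_2\ge\tau_j-2^{-j-3}>\tau_{j-1}+2^{-j-2}.$$
By the second inequality, $x^\nu$ satisfies all constraints of the earlier stages. By the first, the costs of the earlier stages vanish at $x^\nu$. These costs are nonnegative everywhere, so $x^\nu$ remains the unique solution when the earlier stages are included. It fails at least $\ell/2$ rare scenarios, and $\ell\ge\frac14\log_{16}\nu$. Hence
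$$V(x^\nu)\ge\frac\ell2\cdot\frac\lambda{8\nu}\ge\frac\lambda{64}\cdot\frac{\log_{16}\nu}\nu.\qquad\square$$

By Proposition 4, the order $\log\nu/\nu$ in Theorem 10 cannot be increased for MC. Thus a single expected shortfall term in the objective changes the best general feasibility guarantee for super-replication from order $1/\nu$ to order $\log\nu/\nu$, and no consistent sequence of equal-weight quadratures avoids this loss.
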